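\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\smallskip\noindent{\sc Step #1} (\textit{#2}).}

\title{\bf On the Critical Horizon of Merton's Problem under Fake Stationary
Rough Volatility: an Anomalous Explosion Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

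\begin{abstract}
We study how Merton's problem with utility $x^\gamma/\gamma$, $0<\gamma<1$, breaks down in the
multivariate fake stationary rough Heston model with diagonal drift and constant mean level.
When an explicit inequality between the parameters holds, the value given a positive initial
variance becomes infinite at a finite horizon $T_*$. Since the stabilizer vanishes at time zero,
the Riccati--Volterra equation degenerates at the very point where it explodes. If the explosion
is caused by an asset with Hurst index $H=\alpha-\frac12\in(0,\frac12)$, we prove that the
logarithm of the value is asymptotic to a constant times $(T_*-T)^{-\alpha/\eta}$, where $\eta>1$
solves
\[
\Gamma(1+\alpha+\eta)=2\,\Gamma(1+\alpha)\,\Gamma(1+\eta).
\]
The exponent $\alpha/\eta$ lies strictly between $2H$, its value without the stabilizer, and
$\alpha^2$. With nonzero leverage, the hedging demand develops an initial spike of width of order
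$(T_*-T)^{1/\eta}$, whose shape is given by the Laplace transform of a Bellman--Harris martingale
limit. Entering the market at a small date $t$ postpones the critical horizon by an amount of
order $t^\eta$ only, instead of $t$.
\end{abstract}

\section{Introduction}

The rough Heston model of \citet{ER19} and its Volterra extension \citep{AJLP19} combine rough
volatility paths with an affine structure. Their variance process has no stationary regime in the
usual sense. \citet{Pages24} showed that the first two moments of such a process can nevertheless
be kept constant by multiplying the diffusion coefficient by a deterministic function $\varsigma$,
the \textit{stabilizer}. The result is the \textit{fake stationary rough Heston model} of
\citet{GPR25,GPR26}.

\medskip\noindent
Merton's problem was solved in Volterra Heston models by \citet{HW21} and \citet{AD21}, and in the
multivariate fake stationary model by \citet{G26}. See \citet{DG26} for jumps, and
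\citet{AJGHH26} for consumption over an infinite horizon. For power utility, \citet{G26} expresses
the optimal strategy through a time-dependent Riccati--Volterra equation, for horizons on which
this equation has a solution and an exponential moment condition holds. That paper also observes
that, as $\varsigma(0)=0$, the investor is myopic at time zero whatever the horizon.

\medskip\noindent
Expected power utility can become infinite at a finite horizon \citep{KO96}. In the Heston model
with leverage, the initial hedging demand diverges as that horizon is approached. In the fake
stationary model it is always zero. So we ask: \textit{how does the problem explode when the
stabilizer forces the investor to start myopically?}

\medskip\noindent
The closest results concern equations whose nonlinearity does not degenerate. \citet{GGP19}
characterize and bound the explosion time of the fractional Riccati equation with constant
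coefficients, and \citet{KRM20} compare it with the Heston one. \citet{RO96} derive growth rates of
exploding solutions of Abel--Volterra equations. For fractional equations of order in $(1,2]$,
\citet{Sri26} proves that a positive variable coefficient does not alter the blow-up exponent. For
power nonlinearities, these rates are the ones dictated by scaling. We show that the stabilizer
produces an exponent which scaling does not determine, a self-similarity of the second kind in the
sense of \citet{Bar96}. The mechanism is a self-similar solution with a single unstable mode, as in
the theory of critical gravitational collapse \citep{KHA95}. To our knowledge it has not been
identified for Riccati--Volterra equations or in portfolio choice.

\medskip\noindent
{\bf Main contributions.} We work with fractional kernels, a diagonal drift, a constant mean level
and $0<\gamma<1$, and we condition on a positive initial variance. Theorem~\ref{thm:horizon}, which
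is preparatory, tells when the critical horizon is finite. In that case we obtain the following.
\begin{itemize}
\item[(i)] The Riccati solution at the critical horizon behaves like $A/t$ near $t=0$, with $A$
explicit. Just below the critical horizon it has a boundary layer, whose shape and width exponent
depend only on the Hurst index (Theorem~\ref{thm:riccati}).
\item[(ii)] We find the exact asymptotics of the logarithm of the value, of the optimal strategy
and of the optimal log-wealth (Theorem~\ref{thm:value}). One multiplicative constant is not in
closed form; it is determined by a linear Volterra equation.
\item[(iii)] The same number $\eta$ governs the dependence of the critical horizon on a small entry
date (Theorem~\ref{thm:riccati}(c)). Constant means and variances thus hide a strong dependence on
the origin of time.
\end{itemize}
These statements follow from a deterministic result, Theorem~\ref{thm:det}, on Riccati--Volterra
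equations whose quadratic coefficient vanishes like an arbitrary power.

\medskip\noindent
{\bf Organization of the work.} Section~\ref{sec:prelim} presents the model, and
Section~\ref{sec:merton} states the results. Section~\ref{sec:num} tabulates the exponents. The
proofs are in Section~\ref{sec:proofs}, except for three auxiliary facts proved in the Appendix.

\medskip\noindent
{\bf Notations.}

\noindent$\bullet$ $\Gamma$ and $B(\cdot,\cdot)$ are Euler's functions, $*$ is convolution, and
$K_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$.

\noindent$\bullet$ $f\sim g$ means $f/g\to1$, and $\mathcal E(\cdot)$ is the stochastic exponential.

\noindent$\bullet$ $C$ denotes a positive constant that may change from line to line.

\section{Preliminaries: the fake stationary rough Heston market}\label{sec:prelim}

\subsection{The stabilizer}

Let $\alpha\in(\frac12,1)$. For $L>0$ put $R_L(t)=E_\alpha(-Lt^\alpha)$, where $E_\alpha$ is the
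Mittag-Leffler function, and set $f_L=-R_L'$ and $k_L=f_L/L$. It is classical that these three
functions are positive and completely monotone, that $f_L$ is a square integrable probability
density, and that
\begin{equation}\label{eq:res}
k_L+L\,K_\alpha*k_L=K_\alpha,\qquad k_L(t)=K_\alpha(t)\big(1+O(t^\alpha)\big)\quad(t\downarrow0).
\end{equation}
For $\lambda,c>0$, the stabilizer $\varsigma=\varsigma_{\alpha,\lambda,c}\ge0$ is defined by
\begin{equation}\label{eq:stab}
f_\lambda^2*\varsigma^2=c\lambda^2(1-R_\lambda^2).
\end{equation}
The following properties go back to \citet{Pages24}. A short proof is given in the Appendix.

\begin{Proposition}\label{prop:stab}
Equation \eqref{eq:stab} has a unique continuous solution $\varsigma\geq 0$. It is nondecreasing,
positive on $(0,\infty)$, and tends to $\varsigma_\infty=\sqrt c\,\lambda/\|f_\lambda\|_{L^2}$ at
infinity. As $t\downarrow0$,
\[
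\varsigma(t)^2=\varsigma_0^2\,t^{1-\alpha}\big(1+O(t^\alpha)\big),\qquad
\varsigma_0:=\Big(\frac{2c\lambda\,\Gamma(\alpha)^2}{\Gamma(2\alpha-1)\Gamma(2-\alpha)}\Big)^{1/2}.
\]
\end{Proposition}

\subsection{The market model}

Let $(B,B^\perp)$ be a $2d$-dimensional Brownian motion for a filtration $(\cF_t)$ satisfying the
usual conditions, and let $W^i=\rho_iB^i+\sqrt{1-\rho_i^2}\,B^{\perp,i}$ with $\rho_i\in[-1,1]$.
There is a bond with a locally bounded deterministic rate $r$, and there are $d$ stocks with
\begin{align}
dS^i_t&=S^i_t\big((r(t)+\theta_iV^i_t)\,dt+\sqrt{V^i_t}\,dB^i_t\big),\notag\\
V^i_t&=V^i_0+\int_0^tK_{\alpha_i}(t-s)\Big((\mu_i-\lambda_iV^i_s)\,ds
+\nu_i\varsigma^i(s)\sqrt{V^i_s}\,dW^i_s\Big).\label{eq:V}
\end{align}
Here $\alpha_i\in(\frac12,1)$, the constants $\theta_i,\mu_i,\lambda_i,\nu_i,c_i$ are positive, and
$\varsigma^i=\varsigma_{\alpha_i,\lambda_i,c_i}$. We fix a continuous nonnegative weak solution;
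see \citet{GPR26} for its construction.

If $V^i_0$ has mean $\mu_i/\lambda_i$ and variance $c_i\nu_i^2\mu_i/\lambda_i$, then so does every
$V^i_t$. As in \citet{G26}, the investor observes $V_0$ and the value is conditional on it. We
therefore treat $V_0\in(0,\infty)^d$ as deterministic. By \eqref{eq:res} and the stochastic Fubini
theorem, \eqref{eq:V} takes the resolvent form
\begin{equation}\label{eq:WH}
V^i_t=\xi^i(t)+\int_0^tk_{\lambda_i}(t-s)\nu_i\varsigma^i(s)\sqrt{V^i_s}\,dW^i_s,\qquad
\xi^i=\frac{\mu_i}{\lambda_i}+\Big(V^i_0-\frac{\mu_i}{\lambda_i}\Big)R_{\lambda_i}.
\end{equation}
Objects attached to asset $i$ are built from the parameters of that asset. We drop the index when
only one asset is involved.

\section{Merton's portfolio problem near the critical horizon}\label{sec:merton}

\noindent$\rhd$ \textit{Problem formulation.} Fix $\gamma\in(0,1)$ and put $q=\gamma/(1-\gamma)$. A
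strategy on $[t,T]$ is a progressively measurable vector $\pi$ of proportions of wealth such that
$\sum_i\int_t^T(\pi^i_s)^2V^i_s\,ds<\infty$ a.s. The wealth and the value are
\[
\frac{dX_s}{X_s}=r(s)\,ds+\sum_{i=1}^d\pi^i_s\big(\theta_iV^i_s\,ds+\sqrt{V^i_s}\,dB^i_s\big),\quad
X_t=x_0>0,\qquad
\cV_t(T)=\operatorname*{ess\,sup}_\pi\E\Big[\frac{X_T^\gamma}{\gamma}\,\Big|\,\cF_t\Big].
\]
For each asset set $Q(z)=\frac q2(\theta+\rho z)^2+\frac12z^2$, and consider
\begin{equation}\label{eq:ric}
\phi_T(t)=\int_t^TK_\alpha(s-t)\big[Q\big(\nu\varsigma(s)\phi_T(s)\big)-\lambda\phi_T(s)\big]\,ds .
\end{equation}
This is the Riccati--Volterra equation of \citet{G26} written in calendar time, that is
$\phi_T(t)=\psi(T-t)$. We set $\phi_T=0$ on $[T,\infty)$, $z_T=\nu\varsigma\phi_T$, and
\begin{equation}\label{eq:Tstar}
T_*(t)=\sup\{T\ge t:\ \text{there is a continuous solution $\phi_T$ on $[t,T]$}\},\qquad T_*=T_*(0).
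\end{equation}

\subsection{The critical horizon}

The exponential moment condition of \citet{G26} involves $\sup z_T$, which turns out to diverge as
$T\uparrow T_*$. We therefore need a verification result without it.

\begin{Theorem}\label{thm:horizon}
Let $0\le t\le T<\infty$.
\begin{enumerate}
\item[(a)] If $T<\min_iT^i_*(t)$, then $\pi^{*,i}_s=(\theta_i+\rho_iz^i_T(s))/(1-\gamma)$ is optimal
and
\begin{equation}\label{eq:value}
\cV_t(T)=\frac{x_0^\gamma}\gamma\exp\Big(\gamma\int_t^Tr(s)\,ds
+\sum_{i=1}^d\int_t^TQ_i(z^i_T(s))\,\E[V^i_s\,|\,\cF_t]\,ds\Big).
\end{equation}
\item[(b)] If $T\ge T^i_*(t)$, then $\cV_t(T)=\infty$ a.s. on $\{V^i_t>0\}$.
\item[(c)] For each asset, $T_*<\infty$ if and only if
\begin{equation}\label{eq:crit}
\|f_\lambda\|_{L^2}<\nu\sqrt c\;\theta\big(q\rho+\sqrt{q+q^2\rho^2}\big).
\end{equation}
\end{enumerate}
\end{Theorem}

\noindent{\bf Remark.} If $\rho\ge0$, then \eqref{eq:crit} holds for all $\gamma$ close to $1$. If
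$\rho<0$, its right-hand side is smaller than $\nu\sqrt c\,\theta/(2|\rho|)$, so explosion requires
a large enough risk premium.

\subsection{The exponent and the profile}

\begin{Lemma}\label{lem:eta}
For $\alpha\in(\frac12,1)$, the equation
\begin{equation}\label{eq:eta}
\Gamma(1+\alpha+\eta)=2\,\Gamma(1+\alpha)\Gamma(1+\eta)
\end{equation}
has a unique positive root $\eta$. The number $\kappa:=\alpha/\eta$ is strictly increasing in
$\alpha$, and
\[
2\alpha-1<\kappa<\alpha^2 .
\]
In particular $\eta>1/\alpha>1$.
\end{Lemma}

Let $\Delta$ have the ${\rm Beta}(1,\alpha)$ law. Then \eqref{eq:eta} says that
$2\,\E\Delta^\eta=1$. Attach independent copies $\Delta_w$ to the vertices of the rooted binary
tree, and put
\begin{equation}\label{eq:Y}
Y_n=\sum_{|v|=n}\ \prod_{w\text{ strict ancestor of }v}\Delta_w^\eta,\qquad Y=\lim_{n\to\infty}Y_n .
\end{equation}
The sequence $(Y_n)$ is a martingale of mean one. It is the Malthusian martingale of the binary
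\citet{BH52} process with lifetime $-\log\Delta$, and $\eta$ is the Malthusian parameter of that
process. If $Y',Y''$ are copies of $Y$, with $\Delta,Y',Y''$ independent, then $Y$ has the law of
$\Delta^\eta(Y'+Y'')$. Define
\[
\Psi(\tau)=\frac1\tau\,\E\exp(-\tau^{-\eta}Y),\qquad
z_*=\sup\{z:\E e^{zY}<\infty\},\qquad
A=\frac{2\,\Gamma(1+\alpha)}{(1+q\rho^2)\nu^2\varsigma_0^2}.
\]
Both $\Psi$ and $z_*$ depend only on $\alpha$. We shall see that $z_*$ and $\Psi(0):=\Psi(0+)$
belong to $(0,\infty)$.

\begin{Theorem}\label{thm:riccati}
Consider an asset satisfying \eqref{eq:crit}. There are constants $\omega,\sigma>0$ such that, with
$\ell_T=\big(\omega(T_*-T)\big)^{1/\eta}$, the following hold.
\begin{enumerate}
\item[(a)] $\phi_{T_*}$ exists on $(0,T_*]$, and $\phi_{T_*}(t)=\frac At\,(1+O(t^\sigma))$ as
$t\downarrow0$.
\item[(b)] As $T\uparrow T_*$, $\ \ell_T\,\phi_T(\ell_T\tau)\to A\Psi(\tau)$ uniformly in $\tau\ge0$.
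\item[(c)] As $t\downarrow0$, $\ T_*(t)-T_*\sim(z_*/\omega)\,t^\eta$.
\end{enumerate}
\end{Theorem}

\noindent\textit{Idea of the proof} (the full proof is in Section~\ref{sec:proofs}). In the variable
$x=\log(T_*/t)$, the function $u=t\phi_T(t)/A$ solves the Bellman--Harris equation
$u(x)=\E[u(x+\log\Delta)^2]$ up to exponentially small errors. This equation has the stable
equilibrium $0$ and the unstable equilibrium $1$. The solution with horizon $T_*$ tends to $1$. A
change of horizon excites the unstable mode $e^{\eta x}$, which becomes of order one when
$|T-T_*|\,t^{-\eta}$ does.

\subsection{Explosion of the value and of the hedging demand}

Let $T_c=\min_iT^i_*$ and $I=\{i:T^i_*=T_c\}$. By Theorem~\ref{thm:horizon}, $\cV_0(T)$ is finite
exactly when $T<T_c$.

\begin{Theorem}\label{thm:value}
Assume that at least one asset satisfies \eqref{eq:crit}. Let the investor start at time $0$, and
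let $T\uparrow T_c$.
\begin{enumerate}
\item[(a)] The constants
$C_i=A_i\,\Gamma(\alpha_i)\Gamma(1+\kappa_i)\,\E[(Y_i'+Y_i'')^{-\kappa_i}]$, $i\in I$, are finite, and
\[
\log\cV_0(T)\sim\sum_{i\in I}C_i\,V^i_0\,\big(\omega_i(T_c-T)\big)^{-\kappa_i}.
\]
\item[(b)] For each asset in $I$, uniformly in $\tau\in[0,T/\ell_T]$,
\[
\ell_T^{\frac{1+\alpha}2}\Big(\pi^*_{\ell_T\tau}-\frac\theta{1-\gamma}\Big)
-\frac{\rho\,\nu\varsigma_0A}{1-\gamma}\;\tau^{\frac{1-\alpha}2}\,\Psi(\tau)\longrightarrow0 .
\]
\item[(c)] If $I=\{i\}$, the optimal terminal wealth $X_T^*$ satisfies
\[
\frac{\log X^*_T}{\log\cV_0(T)}\longrightarrow
-\frac{\rho_i^2}{(1-\gamma)(1-\gamma+\gamma\rho_i^2)}\qquad\text{in probability.}
\]
\end{enumerate}
\end{Theorem}

Part (b) answers the question of the Introduction. The investor does start myopically. But if
$\rho\ne0$, the position reaches the order $(T_c-T)^{-(1+\alpha)/(2\eta)}$ within a time of order
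$(T_c-T)^{1/\eta}$. By (c), when a single asset is critical, this position ruins the investor with
probability tending to one, while the expected utility diverges.

\medskip\noindent{\bf Remark} (without the stabilizer). If $\varsigma$ is replaced by a positive
constant, then $T_*(t)=T_*+t$. When $T_*<\infty$, the proof of Theorem~\ref{thm:value}(a), with the
case $\beta=0$ of Theorem~\ref{thm:det}, gives the scaling exponent $2\alpha-1=2H$. By
Lemma~\ref{lem:eta}, the stabilizer strictly increases the exponent, although it switches the noise
off at time zero.

\section{Numerical illustration: the size of the anomaly}\label{sec:num}

The table gives rounded roots of \eqref{eq:eta}; no simulation is involved. The second column is
explicit, because for $\eta=2$ the equation reduces to $(1+\alpha)(2+\alpha)=4$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$H=\alpha-\frac12$&$\downarrow0$&$(\sqrt{17}-4)/2$&$0.1$&$0.4$&$\uparrow\frac12$\\
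\midrule
$\eta$&$2.382$&$2$&$1.822$&$1.115$&$1$\\
exponent $\kappa$, with the stabilizer&$0.210$&$0.281$&$0.329$&$0.807$&$1$\\
exponent $2H$, without it&$0$&$0.123$&$0.2$&$0.8$&$1$\\
\bottomrule
\end{tabular}
\end{center}
The anomaly disappears in the Markovian limit, where the stabilizer is constant. As
$H\downarrow0$, the usual exponent vanishes and $\kappa$ does not.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{A degenerate Riccati--Volterra equation}

We study
\begin{equation}\label{eq:det}
\phi_T(t)=\int_t^Tk(s-t)\,G(s,\phi_T(s))\,ds,\qquad G(s,y)=a_0+a_1(s)y+a_2(s)y^2 .
\end{equation}

\begin{assumption}\label{ass}
Let $\alpha\in(\frac12,1)$, $\beta\ge0$, $\delta\in(0,\frac12)$ and $a_0,\bar a>0$. The kernel $k$
is positive, continuous and nonincreasing on $(0,\infty)$. The functions $a_1,a_2$ are continuous
and nonnegative on $[0,\infty)$, and $a_2>0$ on $(0,\infty)$. As $t\downarrow0$,
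\[
k(t)=K_\alpha(t)(1+O(t^\delta)),\qquad a_2(t)=\bar a\,t^\beta(1+O(t^\delta)).
\]
\end{assumption}

Put $m=\alpha+\beta$ and $A=\Gamma(m+\alpha)/(\bar a\,\Gamma(m))$. From now on $\Delta$ has the
${\rm Beta}(m,\alpha)$ law. The density of $-\log\Delta$ and its Laplace transform are
\[
p(x)=\frac{e^{-mx}(1-e^{-x})^{\alpha-1}}{B(m,\alpha)}\mathbf 1_{x>0},\qquad
\hat p(z)=\frac{\Gamma(m+z)\Gamma(m+\alpha)}{\Gamma(m)\Gamma(m+\alpha+z)}\quad({\rm Re}\,z>-m).
\]
The function $p$ is strictly decreasing on $(0,\infty)$, belongs to $L^2$, and satisfies
$\|p(\cdot+h)-p\|_{L^1}\le C|h|^\alpha$. Let $\eta>0$ be the root of $2\hat p(\eta)=1$. Define $Y$ by
\eqref{eq:Y}, $z_*$ as before, $T_*(t)$ by \eqref{eq:Tstar}, and
$\Psi(\tau)=\tau^{-m}\E\exp(-\tau^{-\eta}Y)$. The fake stationary model is the case
$\beta=1-\alpha$, that is $m=1$. For $\beta=0$ one finds $\eta=1$.

\begin{Theorem}\label{thm:det}
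Suppose that Assumption~\ref{ass} holds and that $T_*<\infty$. There are $\omega,\sigma>0$ such
that, with $\ell=\ell_T=(\omega|T-T_*|)^{1/\eta}$, the following hold.
\begin{enumerate}
\item[(a)] $\phi_{T_*}$ exists on $(0,T_*]$, and $\phi_{T_*}(t)=At^{-m}(1+O(t^\sigma))$ as
$t\downarrow0$.
\item[(b)] $\Psi(0+)\in(0,\infty)$. As $T\uparrow T_*$, $\ \ell^m\phi_T(\ell\tau)\to A\Psi(\tau)$
uniformly in $\tau\ge0$, and $\ell^m\phi_T(\ell\tau)\le C(1+\tau)^{-m}$.
\item[(c)] $z_*\in(0,\infty)$, and $T_*(t)-T_*\sim z_*t^\eta/\omega$ as $t\downarrow0$.
\end{enumerate}
\end{Theorem}

\noindent$\rhd$ \textit{Preliminaries.} By the local theory of Volterra equations
\citep[Chapter 12]{GLS90}, \eqref{eq:det} has a unique non-continuable continuous solution. It is
defined either on $[0,T]$, or on an interval $(t_T,T]$, $t_T\ge0$, on which it is unbounded. It is
nonnegative: the solution of the equation with $G(s,y^+)$ in place of $G(s,y)$ is nonnegative, and
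so solves \eqref{eq:det}.

\begin{Lemma}\label{lem:basic}
Let $t\ge0$.
\begin{enumerate}
\item[(a)] If $\bar\phi\ge0$ is continuous on $[t,T]$ and satisfies \eqref{eq:det} there with $\ge$
in place of $=$, then $\phi_T$ exists on $[t,T]$ and $\phi_T\le\bar\phi$.
\item[(b)] $\phi_T$ exists on $[t,T]$ if and only if $T<T_*(t)$, and it is nondecreasing in $T$.
\item[(c)] If the functions $\phi_T$, $T<T'<\infty$, exist and are uniformly bounded on $[t,T']$,
then $T'<T_*(t)$ and $\phi_T\uparrow\phi_{T'}$ on $[t,T']$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Bounded measurable solutions are continuous, since $k$ is locally integrable. In (a), the Picard
iterates started from $0$ increase and stay below $\bar\phi$, so they converge to a bounded
solution.

Applying (a) with $\bar\phi=\phi_{T'}$, $T'>T$, gives the monotonicity in (b), and shows that the
horizons for which the solution exists on $[t,T]$ form an interval. Suppose that $T$ belongs to it.
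Let $T<T'\le T+1$ and $h=\phi_{T'}-\phi_T$. Going backward from $T'$, as long as $|h|\le1$ we have
\[
|h(s)|\le C(T'-T)^\alpha+C\int_s^{T'}k(u-s)|h(u)|\,du .
\]
Gronwall's inequality for weakly singular kernels gives $|h|\le C(T'-T)^\alpha$, which is less than
$1$ for $T'$ close to $T$. So the interval is open on the right. Part (c) follows by monotone
convergence.
\end{proof}

\noindent$\rhd$ \textit{Logarithmic time.} Fix a reference horizon $\bar T\in(0,\infty)$. For
$|\eps|\le1$ put
\[
T=\bar Te^{\eps},\qquad t=\bar Te^{-x},\qquad s=\bar Te^{-y},\qquad u_\eps(x)=t^m\phi_T(t)/A .
\]
Then $u_\eps=0$ on $(-\infty,-\eps]$, and for $x\ge-\eps$ equation \eqref{eq:det} becomes
\begin{equation}\label{eq:log}
u_\eps(x)=\int_{-\eps}^xp(x-y)\big[P_0(x,y)+P_1(x,y)u_\eps(y)+P_2(x,y)u_\eps(y)^2\big]\,dy .
\end{equation}
Here, with $\chi=k(s-t)/K_\alpha(s-t)$,
\[
P_0=\chi\,\frac{a_0s^{m+\alpha}}{\bar aA^2},\qquad
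P_1=\chi\,\frac{a_1(s)s^\alpha}{\bar aA},\qquad
P_2=\chi\,\frac{a_2(s)}{\bar as^\beta}.
\]
On $\{-1\le y<x\}$ these functions are continuous, and
\begin{equation}\label{eq:P}
P_0>0,\qquad P_1\ge0,\qquad \inf P_2>0,\qquad P_0+P_1+|P_2-1|\le Ce^{-\delta y}.
\end{equation}
Since $\delta<m$, it follows that
\begin{equation}\label{eq:err}
|u_\eps(x)-(p*u_\eps^2)(x)|\le C_N\,e^{-\delta x}\qquad\text{whenever $u_\eps\le N$ on }(-\infty,x].
\end{equation}
Convolution with $p$ maps bounded sets of $L^\infty$ to bounded sets of $\alpha$-H\"older
functions. The Arzel\`a--Ascoli theorem therefore gives the following principle.

\medskip\noindent{\bf (C)} \textit{Suppose that $x_n\to\infty$, and that the functions
$u_{\eps_n}(x_n+\cdot)$ exist and are uniformly bounded on $\R$, or on a half-line $(-\infty,b]$.
Then a subsequence converges there, locally uniformly, to a bounded continuous solution of}
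\begin{equation}\label{eq:BH}
v=p*v^2 .
\end{equation}

\subsection{A priori bounds and the critical solution}

\begin{Lemma}\label{lem:bound}
The following bounds hold with constants independent of $\eps$ and $x$.
\begin{enumerate}
\item[(a)] If $u_\eps$ exists on $(-\infty,x+\varrho]$ with $0<\varrho\le1$, then
$\int_{x-1}^xu_\eps^2\le C/\varrho$.
\item[(b)] If $u_\eps$ exists on $(-\infty,x]$ and $\int_{x'-1}^{x'}u_\eps^2\le J$ for all
$x'\le x$, then $u_\eps\le C(J)$ on $(-\infty,x]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $F(x')=\int_{x-1}^{x'}u_\eps^2$ and $c_0=p(2)\inf P_2$. On $[x,x+\varrho]$ we have
$u_\eps\ge c_0F$, hence $F'\ge c_0^2F^2$. As $F$ stays finite, $F(x)\le1/(c_0^2\varrho)$.

(b) Let $N=\sup_{(-\infty,x]}u_\eps<\infty$. Split the integral in \eqref{eq:log} at distance
$\varrho\le1$ from its upper limit. Since $p$ decreases,
\[
N\le C\Big(1+N^2\varrho^\alpha+J\sum_{n\ge0}p(\varrho+n)\Big)
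\le C'\big(N^2\varrho^\alpha+(1+J)\varrho^{\alpha-1}\big).
\]
If $2C'N\ge1$, choose $\varrho=(2C'N)^{-1/\alpha}$. This gives
$N\le C(1+J)N^{(1-\alpha)/\alpha}$, and $(1-\alpha)/\alpha<1$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:det} we take $\bar T=T_*<\infty$. For $\eps<0$,
$u_\eps$ exists on $\R$, and Lemma~\ref{lem:bound} bounds it uniformly in $\eps$. By
Lemma~\ref{lem:basic}(c) with $t>0$, $u_0$ exists on $\R$, is bounded, and $u_\eps\uparrow u_0$ as
$\eps\uparrow0$. By the same lemma with $t=0$, $\phi_{T_*}$ is unbounded near $0$.

\begin{Lemma}\label{lem:trap}
There are $\vartheta,t_1>0$ with the following property. If $T\le T_*$, $0<t_0\le t_1$ and
$\phi_T(t_0)\le\vartheta t_0^{-m}$, then $\phi_T\le2\vartheta t_0^{-m}$ on $(0,t_0]$.
\end{Lemma}

\begin{proof}
Let $N=\vartheta t_0^{-m}$. Since $k$ is nonincreasing, as long as $\phi_T\le2N$ on $[t,t_0]$,
\[
\phi_T(t)\le\phi_T(t_0)+\int_t^{t_0}k(s-t)G(s,2N)\,ds
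\le N\Big(1+C\big(t_0^{m+\alpha}/\vartheta+t_0^\alpha+\vartheta\big)\Big).
\]
Choose $\vartheta$, and then $t_1$, so that the right-hand side is at most $3N/2$. Continuity of
$\phi_T$ concludes the proof.
\end{proof}

\begin{Proposition}\label{prop:critical}
There is $\sigma\in(0,\min(\delta,\eta))$ such that $u_0(x)=1+O(e^{-\sigma x})$ as $x\to\infty$.
\end{Proposition}

\begin{proof}
\step{1}{convergence} As $\phi_{T_*}$ is unbounded near $0$, Lemma~\ref{lem:trap} gives
$\liminf_{x\to\infty}u_0(x)\ge\vartheta/A$. By (C), it suffices to show that a bounded solution $v$
of \eqref{eq:BH} on $\R$ with $\inf v>0$ equals $1$. We use an energy identity of the kind employed
by \citet{Lon73} for nonincreasing kernels.

If $g$ is bounded and $\alpha$-H\"older, then $p*g$ is $C^1$, and
\[
(p*g)'(x)=\int_0^\infty\big(g(x)-g(x-y)\big)|p'(y)|\,dy .
\]
Indeed, for the kernel $\min(p,p(\varrho))$ this formula holds with the integral taken over
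$(\varrho,\infty)$. The integrals converge uniformly as $\varrho\downarrow0$, because
$y^\alpha|p'(y)|=O(y^{2\alpha-2})$ is integrable at $0$.

The solution $v$ is $\alpha$-H\"older, so the formula applies to $v^2$ and $v^4$. The bounded
function $\mathcal H=\frac13v^3-\frac12p*v^4$ thus satisfies
\[
\mathcal H'(x)=\frac12\int_0^\infty\big(v(x)^2-v(x-y)^2\big)^2|p'(y)|\,dy\ge0 .
\]
Hence $\mathcal H'$ is integrable on $\R$. By Fatou's lemma, every locally uniform limit of
translates $v(x_n+\cdot)$ with $x_n\to\pm\infty$ is constant. Such a limit is a positive solution
of \eqref{eq:BH}, so it equals $1$. Therefore $v(\pm\infty)=1$ and
$\mathcal H(\pm\infty)=-\frac16$. It follows that $\mathcal H'=0$, and $v=1$.

\step{2}{rate} The function $w=u_0-1$ is bounded on $\R$. By \eqref{eq:err},
\[
w-2p*w=p*w^2+e_0,\qquad |e_0(x)|\le Ce^{-\delta x^+}.
\]
The symbol $1-2\hat p(i\xi)$ has no real zero. It equals $-1$ at $\xi=0$, and for $\xi\ne0$ we have
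$\int_0^\infty p(y)\sin(\xi y)\,dy\ne0$ because $p$ is strictly decreasing. By Wiener's lemma,
$\|h\|_\infty\le C\|h-2p*h\|_\infty$ for every bounded $h$.

Apply this to $h=\varpi w$, where $\varpi(x)=\exp(\sigma\min(x^+,n))$ and $\sigma<\delta$. For
$y\ge0$ we have $1\le\varpi(x)/\varpi(x-y)\le e^{\sigma y}$. Hence, with $C$ independent of $n$ and
$\sigma$,
\[
\|\varpi w\|_\infty\le
C\Big((\hat p(-\sigma)-1)\|\varpi w\|_\infty+\hat p(-\sigma)\|\varpi w^2\|_\infty+1\Big).
\]
Fix $\sigma$ so small that the first term on the right is at most $\frac13\|\varpi w\|_\infty$. Since
$w(+\infty)=0$, the second is at most $\frac13\|\varpi w\|_\infty+C'$, with $C'$ independent of $n$.
Letting $n\to\infty$ gives the claim.
\end{proof}

\subsection{The unstable mode and the limiting profiles}

The linearization of \eqref{eq:log} at $u_0$ acts on functions on $[-1,\infty)$ by
\[
\cL h(x)=\int_{-1}^xp(x-y)D(x,y)h(y)\,dy,\qquad D=P_1+2P_2\,u_0(y).
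\]
By \eqref{eq:P} and Proposition~\ref{prop:critical}, $D\ge0$ and $|D-2|\le Ce^{-\sigma y}$. On
locally bounded functions, the Neumann series $\cR=\sum_{n\ge0}\cL^n$ converges locally uniformly.
The operator $\cR$ inverts $\mathrm{Id}-\cL$ and preserves positivity, and $\cR h(x)$ depends only
on the values of $h$ on $[-1,x]$.

\begin{Lemma}\label{lem:lin}
\begin{enumerate}
\item[(a)] For every $\zeta>\eta$, $\ \cR[e^{\zeta\cdot}](x)\le C_\zeta e^{\zeta x}$.
\item[(b)] If $g$ is bounded, then $e^{-\eta x}\cR g(x)$ has a finite limit as $x\to\infty$. In
particular $\cR1(x)\le Ce^{\eta x}$.
\item[(c)] This limit is positive if, in addition, $g\ge0$ and $\inf_{[1,b]}g>0$ for every $b>1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The locally bounded function $h=e^{-\zeta\cdot}\cR[e^{\zeta\cdot}]$ satisfies
$h(x)\le1+(2\hat p(\zeta)+Ce^{-\sigma x})\sup_{[-1,x]}h$. As $2\hat p(\zeta)<1$, it is bounded.

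(b) Let $\tilde p=2e^{-\eta\cdot}p$, which is a probability density with finite mean. Let
$h=e^{-\eta\cdot}\cR g$, extended by $0$ to the left of $-1$. By (a), $|h(x)|\le Ce^{\sigma x/2}$.
Hence $h=F+\tilde p*h$, where
\[
F(x)=e^{-\eta x}g(x)+\int_{-1}^x\tilde p(x-y)\big(\tfrac12D(x,y)-1\big)h(y)\,dy=O(e^{-\sigma x/2}).
\]
For a law with a density, the key renewal theorem applies to every bounded integrable $F$ vanishing
at infinity \citep[Section VI.1]{Asm03}. So $h$ converges.

(c) Let $\tilde\cL=e^{-\eta\cdot}\cL\,e^{\eta\cdot}$ and
$j(x)=(1+e^{-\sigma x/2})\mathbf 1_{x\ge1}$. Then
\[
\tilde\cL j(x)=1+2\hat p(\eta-\sigma/2)\,e^{-\sigma x/2}+O(e^{-\sigma x}).
\]
Since $2\hat p(\eta-\sigma/2)>1$, we have $j-\tilde\cL j\le0$ outside some interval $[1,b]$. Thus
$c_0(j-\tilde\cL j)\le e^{-\eta\cdot}g$ everywhere, for some $c_0>0$. Applying the positive operator
$(\mathrm{Id}-\tilde\cL)^{-1}$ gives $c_0j\le h$.
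\end{proof}

The next lemma uses standard arguments for the smoothing transform; compare \citet{Ros92}.

\begin{Lemma}\label{lem:profile}
Let $U_\pm(x)=\E\exp(\pm e^{\eta x}Y)$ and $x_*=\eta^{-1}\log z_*$.
\begin{enumerate}
\item[(a)] $z_*\in(0,\infty)$. The function $U_-$ solves \eqref{eq:BH} on $\R$, and
$U_-(+\infty)=0$. The function $U_+$ solves \eqref{eq:BH} on $(-\infty,x_*)$, and increases to
$\infty$ as $x\uparrow x_*$.
\item[(b)] Let $v\geq0$ be a bounded continuous solution of \eqref{eq:BH} on $(-\infty,b]$ such that
$v(x)=1\pm e^{\eta x}+O(e^{2\eta x})$ as $x\to-\infty$. Then $v=U_\pm$, and in the case $+$ we have
$b<x_*$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The numbers $M_{j,n}=\E Y_n^j/j!$ are nondecreasing in $n$, and
$M_{j,n+1}=\hat p(j\eta)\sum_{i=0}^jM_{i,n}M_{j-i,n}$. So for $j\ge2$,
\[
M_{j,n}\le c_0\sum_{i=1}^{j-1}M_{i,n}M_{j-i,n},\qquad c_0=\frac{\hat p(2\eta)}{1-2\hat p(2\eta)} .
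\]
Comparison with the Catalan numbers gives $M_{j,n}\le(4c_0)^{j-1}$. Therefore $\E Y=1$ and $z_*>0$.
The identity in law $Y=\Delta^\eta(Y'+Y'')$ shows that $U_\pm$ solve \eqref{eq:BH} and that $Y$ is
not constant. It also gives $\P(Y=0)=\P(Y=0)^2$. So $Y>0$ a.s., and $U_-(+\infty)=0$.

If $z_*=\infty$, the proof of Lemma~\ref{lem:bound}(a) bounds $\int_{x-1}^xU_+^2$ uniformly in $x$.
This contradicts Jensen's inequality $U_+(x)>\exp(e^{\eta x})$.

Suppose now that $U_+(x_*)<\infty$. By local existence, $U_+$ extends to a continuous solution
$\tilde U$ on some $(-\infty,x_*+\varrho]$. For small $\varrho$ we still have
$\tilde U(x)\ge\exp(e^{\eta x})$. By induction on $n$, $\E\exp(e^{\eta x}Y_n)\le\tilde U(x)$.
Fatou's lemma then contradicts the definition of $z_*$.

(b) The functions $U_\pm$ have the stated expansion. So for $x_1$ very negative,
$N=\sup_{x\le x_1}e^{-2\eta x}|v-U_\pm|(x)$ is finite, and \eqref{eq:BH} gives
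$N\le(2+Ce^{\eta x_1})\hat p(2\eta)N$. As $2\hat p(2\eta)<1$, we get $N=0$ for such $x_1$.
Uniqueness for Volterra equations extends the equality $v=U_\pm$ to the common domain. In the case
$+$, boundedness of $v$ and (a) force $b<x_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

Part (a) is Proposition~\ref{prop:critical}.

\step{1}{leaving the critical solution} Let $\eps\ne0$ be small and $h_\eps=u_\eps-u_0$. Wherever
$u_\eps$ exists in $[-1,\infty)$, we have $h_\eps=b_\eps+\cL h_\eps+n_\eps$, with
\[
b_\eps(x)=\int_{-\eps}^0p(x-y)P_0(x,y)\,dy,\qquad
n_\eps(x)=\int_{-1}^xp(x-y)P_2(x,y)h_\eps(y)^2\,dy .
\]
The first integral is oriented, and its integrand is $0$ for $y\ge x$. We have
$\|b_\eps\|_\infty\le C|\eps|^\alpha$. The map $y\mapsto p(\cdot-y)P_0(\cdot,y)$ is continuous with
values in $L^2(\R)$, so $b_\eps/\eps\to b_0:=p\,P_0(\cdot,0)$ in $L^2$. Since $p\in L^2$, the
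Cauchy--Schwarz inequality yields
\[
\|\cL b_\eps-\eps g\|_\infty=o(|\eps|),\qquad
\|p*b_\eps^2\|_\infty\le\|p\|_{L^2}\|b_\eps\|_{L^2}\|b_\eps\|_\infty=O(|\eps|^{1+\alpha}),
\]
where $g=\cL b_0$ is bounded and nonnegative. For $0<y<x$, both $b_0(y)$ and $D(x,y)$ are positive
and continuous. So Lemma~\ref{lem:lin}(c) applies, and we may define
\begin{equation}\label{eq:omega}
c_1=\lim_{x\to\infty}e^{-\eta x}\cR g(x)\in(0,\infty),\qquad \omega=c_1T_*^{\eta-1}.
\end{equation}
Define $x_\eps$ by $T_*e^{-x_\eps}=\ell_T$. Then $c_1|\eps|e^{\eta x_\eps}\to1$ as $\eps\to0$.

The function $j_\eps=h_\eps-b_\eps$ is continuous, vanishes at $-1$, and equals
$\cR(\cL b_\eps+n_\eps)$. Let $N_\eps(x)=\sup_{-1\le y\le x}e^{-\eta y}|j_\eps(y)|$. For $y\le x$,
\[
0\le n_\eps(y)\le C|\eps|^{1+\alpha}+CN_\eps(x)^2e^{2\eta y}.
\]
Lemma~\ref{lem:lin}(a) and (b) now give, with $o(|\eps|)$ uniform in $x$,
\begin{equation}\label{eq:key}
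|j_\eps(x)-\eps\,\cR g(x)|\le o(|\eps|)\,e^{\eta x}+CN_\eps(x)^2e^{2\eta x}.
\end{equation}
In particular $N_\eps(x)\le C_0|\eps|+C_0e^{\eta x}N_\eps(x)^2$ for a fixed constant $C_0$. By
continuity, $N_\eps(x)<2C_0|\eps|$ as long as $4C_0^2|\eps|e^{\eta x}<1$, and $u_\eps$ cannot explode
in this range.

Thus there are constants $x_-\in\R$ and $N_0$ such that, for all small $\eps$, $u_\eps$ exists and
is at most $N_0$ on $(-\infty,x_\eps+x_-]$. Moreover, \eqref{eq:omega}, \eqref{eq:key} and
Proposition~\ref{prop:critical} give
\begin{equation}\label{eq:match}
\limsup_{\eps\to0\pm}\big|u_\eps(x_\eps+x)-(1\pm e^{\eta x})\big|\le Ce^{2\eta x}
\qquad\text{for every }x\le x_- .
\end{equation}

\step{2}{below the critical horizon} For $\eps<0$ we have $u_\eps\le u_0\le C$. By (C),
\eqref{eq:match} and Lemma~\ref{lem:profile}(b), $u_\eps(x_\eps+\cdot)\to U_-$ locally uniformly as
$\eps\uparrow0$. Equivalently,
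\[
\ell^m\phi_T(\ell\tau)=A\tau^{-m}u_\eps(x_\eps-\log\tau)\longrightarrow A\Psi(\tau)
\qquad\text{locally uniformly on }(0,\infty).
\]
Choose $\tau_0$ with $AU_-(-\log\tau_0)<\vartheta$. For $T$ close to $T_*$, Lemma~\ref{lem:trap}
applies at $t_0=\ell\tau_0$. Together with $u_\eps\le C$, it gives
$\ell^m\phi_T(\ell\tau)\le C(1+\tau)^{-m}$ for all $\tau\ge0$.

It remains to treat $\tau$ near $0$. Put
$G_T(s)=\ell^{m+\alpha}G(\ell s,\phi_T(\ell s))\mathbf 1_{\ell s<T}$. Then
\[
\ell^m\phi_T(\ell\tau)=\int_0^\infty\ell^{1-\alpha}k(\ell s)\,G_T(\tau+s)\,ds .
\]
Since $\ell(1+s)\le C$ on the support of $G_T$, we have $G_T(s)\le C(1+s)^{-m-\alpha}$. The integrand
is therefore at most $Cs^{\alpha-1}(1+s)^{-m-\alpha}$. By dominated convergence, whenever
$\tau_T\to\tau\in[0,\infty)$,
\[
\ell^m\phi_T(\ell\tau_T)\longrightarrow
\bar aA^2\int_0^\infty K_\alpha(s)(\tau+s)^\beta\Psi(\tau+s)^2\,ds .
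\]
The right-hand side is positive and continuous on $[0,\infty)$, and equals $A\Psi(\tau)$ for
$\tau>0$. So $\Psi(0+)\in(0,\infty)$, and the convergence is uniform on compact subsets of
$[0,\infty)$. The bound $C(1+\tau)^{-m}$ makes it uniform on $[0,\infty)$. This proves (b).

\step{3}{above the critical horizon} For $\eps>0$ let $(-\infty,\bar x_\eps)$ be the interval of
existence of $u_\eps$. We claim that $\bar x_\eps-x_\eps\to x_*$ as $\eps\downarrow0$.

Suppose that $\bar x_\eps-x_\eps>x_*+\varrho$ along a sequence, for some $\varrho\in(0,1]$. By
Lemma~\ref{lem:bound}, the functions $u_\eps(x_\eps+\cdot)$ are uniformly bounded on
$(-\infty,x_*]$. By (C) and \eqref{eq:match}, a limit point satisfies the hypotheses of
Lemma~\ref{lem:profile}(b) with the sign $+$ and $b=x_*$. This is impossible.

Suppose instead that $\bar x_\eps-x_\eps\le x_1<x_*$ along a sequence. Fix
$N>\max(N_0,U_+(x_1))$, and let $x_\eps+y_\eps$ be the first point at which $u_\eps=N$. Then
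$y_\eps\in[x_-,x_1]$, and we may assume that $y_\eps\to y$. By (C), \eqref{eq:match} and
Lemma~\ref{lem:profile}(b), $u_\eps(x_\eps+y_\eps+\cdot)\to U_+(y+\cdot)$ on $(-\infty,0]$. Hence
$N=U_+(y)\le U_+(x_1)$, a contradiction. The claim follows.

In the original variables, the claim says that the explosion date of $\phi_T$ satisfies
\[
t_T\sim\big(\omega(T-T_*)/z_*\big)^{1/\eta}\qquad\text{as }T\downarrow T_* .
\]
For $T>T_*$ and $0<t<T_*$, Lemma~\ref{lem:basic}(b) shows that $T<T_*(t)$ if and only if $t_T<t$.
Taking $T=T_*+(1\pm\varrho)z_*t^\eta/\omega$, with $\varrho>0$ arbitrarily small, proves (c).\qed

\subsection{Proofs of Theorems \ref{thm:horizon}, \ref{thm:riccati} and \ref{thm:value}}

By \eqref{eq:res}, for every $L>0$ equation \eqref{eq:ric} is equivalent to
\begin{equation}\label{eq:ricL}
\phi_T(t)=\int_t^Tk_L(s-t)\big[Q(z_T(s))+(L-\lambda)\phi_T(s)\big]\,ds .
\end{equation}
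For $L=\lambda+q\theta\nu\varsigma_\infty$, this is \eqref{eq:det} with $k=k_L$ and
\[
a_0=\tfrac12q\theta^2,\qquad a_1=q\theta\nu(\varsigma_\infty+\rho\varsigma)\ge0,\qquad
a_2=\tfrac12(1+q\rho^2)\nu^2\varsigma^2 .
\]
By Proposition~\ref{prop:stab}, Assumption~\ref{ass} holds with $\beta=1-\alpha$. Then $m=1$, and
$\eta,Y,\Psi,A$ are those of Section~\ref{sec:merton}.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:horizon}.}

\step{1}{verification} We use the martingale optimality principle, as in \citet{HIM05} and
\citet{G26}. For $u\in[t,T]$ let $\Xi_u=\sum_i\E[\int_u^TQ_i(z^i_T(s))V^i_s\,ds\,|\,\cF_u]$. By
\eqref{eq:WH}, the stochastic Fubini theorem, and \eqref{eq:ricL} with $L=\lambda_i$,
\[
d\Xi_u=\sum_i\Big(-Q_i(z^i_T(u))V^i_u\,du+z^i_T(u)\sqrt{V^i_u}\,dW^i_u\Big).
\]
It\^o's formula for $J_u=\gamma^{-1}X_u^\gamma\exp(\gamma\int_u^Tr+\Xi_u)$ gives
\[
\frac{dJ_u}{J_u}=-\frac{\gamma(1-\gamma)}2\sum_i(\pi^i_u-\pi^{*,i}_u)^2V^i_u\,du
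+\sum_i\sqrt{V^i_u}\,\big(\gamma\pi^i_u\,dB^i_u+z^i_T(u)\,dW^i_u\big).
\]
For every strategy, $J$ is a positive local supermartingale, hence a supermartingale. For
$\pi=\pi^*$ it is a martingale, by Lemma~\ref{lem:mart}. Since $J_T=X_T^\gamma/\gamma$, part (a)
follows.

\step{2}{infinite value} Suppose that $T_*(t)<\infty$ for the asset under consideration. We claim
that
\begin{equation}\label{eq:div}
\int_t^{t'}z_{T'}(s)^2\,ds\uparrow\infty\quad\text{as }T'\uparrow T_*(t),\qquad
\text{for every }t'>t .
\end{equation}
For $t=0$ this follows from monotone convergence and Theorem~\ref{thm:det}(a), since
$z_{T_*}(s)^2$ is of order $s^{-1-\alpha}$ near $0$. For $t>0$, use logarithmic time with
$\bar T=T_*(t)$. If \eqref{eq:div} fails for some $t'$, then $\int_t^{t'}\phi_{T'}^2$ stays bounded,
because $\varsigma(t)>0$. By Lemma~\ref{lem:bound}(a), so does $\int_{t'}^\infty\phi_{T'}^2$.
Lemma~\ref{lem:bound}(b) then bounds $\phi_{T'}$ uniformly on $[t,\bar T]$, which contradicts
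Lemma~\ref{lem:basic}(c).

Now let $T\ge T_*(t)>T'$. Trade only this asset, optimally for the horizon $T'$, and hold the bond
afterwards. Step 1, applied to this single asset, and the inequality $Q(z)\ge z^2/2$ give
\[
\cV_t(T)\ge\frac{x_0^\gamma}\gamma\exp\Big(\gamma\int_t^Tr
+\frac12\E\Big[\int_t^{T'}z_{T'}(s)^2V_s\,ds\,\Big|\,\cF_t\Big]\Big).
\]
On $\{V_t>0\}$ the inner integral increases to $\infty$ as $T'\uparrow T_*(t)$, by \eqref{eq:div}
and the continuity of $V$. Conditional monotone convergence proves (b).

\step{3}{the criterion} Let $\Theta=\min_{z>0}Q(z)/z=\theta(q\rho+\sqrt{q+q^2\rho^2})$, and let $z_0$
be the minimizer. Condition \eqref{eq:crit} reads $\lambda<\nu\varsigma_\infty\Theta$.

Suppose that it fails. The function $\bar\phi=z_0/(\nu\varsigma)$ is nonincreasing on $(0,\infty)$,
and
\[
G(s,\bar\phi(s))=(\nu\varsigma(s)\Theta+L-\lambda)\,\bar\phi(s)\le L\bar\phi(s).
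\]
Since $L\int_0^\infty k_L=1$, Lemma~\ref{lem:basic}(a) gives $\phi_T(t)\le\bar\phi(t)$ for all $T$
and all $t>0$. As $\bar\phi(t)=O(t^{-(1-\alpha)/2})$ near $0$, Theorem~\ref{thm:det}(a) excludes
$T_*<\infty$.

Suppose that it holds. Choose $s_0>0$ with $\lambda<\nu\varsigma(s_0)\Theta$. There is $c_0>0$ such
that, for $s\ge s_0$ and $y\ge0$,
\[
Q(\nu\varsigma(s)y)-\lambda y\ge\Big(1-\frac\lambda{\nu\varsigma(s_0)\Theta}\Big)Q(\nu\varsigma(s)y)
\ge c_0(1+y^2).
\]
Let $s_0<T<T_*$, $F(t)=\int_t^T(1+\phi_T^2)$ and $b=c_0K_\alpha(T-s_0)$. By \eqref{eq:ric},
$\phi_T\ge bF$ on $[s_0,T]$, so $-F'\ge1+b^2F^2$ there. Integrating gives
$b(T-s_0)\le\arctan(bF(s_0))<2$. Hence $(T-s_0)^\alpha<2\Gamma(\alpha)/c_0$, and $T_*<\infty$.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:riccati}.} Combine Theorem~\ref{thm:horizon}(c) with
Theorem~\ref{thm:det} for $m=1$.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:value}.} For $i\notin I$, the functions $z^i_T$ stay
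bounded, since $\phi^i_T\le\phi^i_{T_c}$. For an asset in $I$, Theorem~\ref{thm:det}(b) and
Proposition~\ref{prop:stab} give
\[
\ell^{\frac{1+\alpha}2}z_T(\ell\tau)\to\nu\varsigma_0A\,\tau^{\frac{1-\alpha}2}\Psi(\tau)
\quad\text{locally uniformly on }[0,\infty),\qquad
\ell^{\frac{1+\alpha}2}z_T(\ell\tau)\le C(1+\tau)^{-\frac{1+\alpha}2}.
\]
This proves (b). By dominated convergence, for every continuous function $g$ on $[0,T_c]$,
\begin{equation}\label{eq:conc}
\ell^\alpha\,\frac{1+q\rho^2}2\int_0^Tz_T(s)^2g(s)\,ds\longrightarrow
g(0)\,A\,\Gamma(1+\alpha)\int_0^\infty\tau^{1-\alpha}\Psi(\tau)^2\,d\tau,
\end{equation}
and the last integral is finite. The substitution $y=\tau^{-\eta}$ shows that it equals
\[
\int_0^\infty\tau^{-1-\alpha}\,\E e^{-\tau^{-\eta}(Y'+Y'')}\,d\tau
=\frac{\Gamma(\kappa)}\eta\,\E[(Y'+Y'')^{-\kappa}] .
\]
So the limit in \eqref{eq:conc} for asset $i$ is $g(0)C_i$. By the Cauchy--Schwarz inequality, the
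constant and linear terms of $Q(z_T)$ contribute only $O(\ell^{-\alpha/2})$ to the exponent in
\eqref{eq:value}. Taking $g=\xi^i$, and noting that $\xi^i(0)=V^i_0$ and
$\ell^{-\alpha}=(\omega(T_c-T))^{-\kappa}$, proves (a).

For (c), write
\[
\log X^*_T=\log x_0+\int_0^Tr+\sum_j\int_0^T\Big(\theta_j\pi^{*,j}_s-\tfrac12(\pi^{*,j}_s)^2\Big)V^j_s\,ds
+\sum_j\int_0^T\pi^{*,j}_s\sqrt{V^j_s}\,dB^j_s .
\]
Up to terms that are $O(\ell^{-\alpha/2})$ in $L^1$, the right-hand side equals
$-\frac{\rho_i^2}{2(1-\gamma)^2}\int_0^T(z^i_T(s))^2V^i_s\,ds$. Apply \eqref{eq:conc} pathwise with
$g=V^i$, and divide by the equivalent found in (a). The limit is
$-\rho_i^2/((1-\gamma)^2(1+q\rho_i^2))$, which is the stated constant.\qed

\appendix
\section{Supplementary proofs}

\subsection{Proof of Proposition~\ref{prop:stab}}

Write $f=f_\lambda$ and $R=R_\lambda$. The kernel $f^2$ is completely monotone, locally integrable
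and unbounded at $0$. Such a kernel has a resolvent of the first kind given by a locally
integrable, completely monotone function $\mathsf L$, so that $\mathsf L*f^2=1$
\citep[Theorem 5.5.4]{GLS90}. Convolving \eqref{eq:stab} with $\mathsf L$ proves uniqueness. Since
$(1-R^2)'=2Rf$, a solution is
\[
\varsigma^2=2c\lambda^2\,\mathsf L*(Rf).
\]
It is positive and continuous on $(0,\infty)$.

As $R$ is log-convex, $w=R/f$ is nondecreasing, and $w(0+)=0$. Writing $Rf=wf^2$ and using Fubini's
theorem,
\[
\varsigma(t)^2=2c\lambda^2\int_0^t\Big(1-\int_0^u\mathsf L(t-s)f(s)^2\,ds\Big)\,dw(u).
\]
The bracket is nonnegative and nondecreasing in $t$. So $\varsigma$ is nondecreasing. Monotone
convergence in \eqref{eq:stab} gives $\varsigma_\infty^2\|f\|_{L^2}^2=c\lambda^2$.

Finally let $h(t)=\varsigma_0^2t^{1-\alpha}$. By \eqref{eq:res} and a Beta integral,
$f^2*h'=2c\lambda^2Rf\,(1+O(t^\alpha))$ near $0$. Convolving with $\mathsf L\ge0$ gives
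$h=\varsigma^2(1+O(t^\alpha))$. This is the expansion, and it implies continuity at $0$.\qed

\subsection{Proof of Lemma~\ref{lem:eta}}

Euler's product formula gives
\[
\frac{\Gamma(1+\alpha+\eta)}{\Gamma(1+\alpha)\Gamma(1+\eta)}
=\prod_{n\ge1}\Big(1+\frac{\alpha\eta}{n(n+\alpha+\eta)}\Big),\qquad
\prod_{n\ge1}\Big(1+\frac1{n(n+2)}\Big)=2 .
\]
The first product is continuous, and strictly increasing in both $\alpha$ and $\eta$. At
$\eta=1/\alpha$ we have $\alpha\eta=1$ and $\alpha+\eta>2$, so it is smaller than $2$. At
$\eta=\alpha/(2\alpha-1)$ we have $\alpha+\eta=2\alpha\eta$ and $\alpha\eta>1$, so it is larger than
$2$. The root is therefore unique, lies strictly between these two values, and decreases in
$\alpha$.\qed

\subsection{A martingale lemma}

The following localization argument is that of \citet[Lemma 7.3]{AJLP19}.

\begin{Lemma}\label{lem:mart}
We have $\sup_{t\le T}\E|V_t|^2<\infty$. If $g_i,h_i$ are bounded deterministic Borel functions,
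then $Z=\mathcal E\big(\sum_i\int_0^\cdot\sqrt{V^i}\,(g_i\,dB^i+h_i\,dW^i)\big)$ is a martingale on
$[0,T]$.
\end{Lemma}

\begin{proof}
Let $\tau_n=\inf\{t:|V_t|\ge n\}$ and $d\mathbb Q_n=Z_{T\wedge\tau_n}\,d\P$. Under $\mathbb Q_n$ and
before $\tau_n$, the drift in \eqref{eq:V} acquires the extra term
$\nu_i\varsigma^i(\rho_ig_i+h_i)V^i$, which is linear in $V^i$ with a bounded coefficient. So the
bounded function $F_n(t)=\E^{\mathbb Q_n}[|V_t|^2\mathbf 1_{t<\tau_n}]$ satisfies
\[
F_n(t)\le C+C\int_0^t\sum_iK_{\alpha_i}(t-s)^2F_n(s)\,ds,\qquad t\le T,
\]
with $C$ independent of $n$. By Gronwall's inequality, $F_n\le C$ on $[0,T]$. For $g=h=0$, letting
$n\to\infty$ gives the first claim. In general,
\[
\E[Z_{T\wedge\tau_n}\log Z_{T\wedge\tau_n}]
\le C\,\E^{\mathbb Q_n}\int_0^{T\wedge\tau_n}|V_t|\,dt\le C .
\]
Hence $(Z_{T\wedge\tau_n})_n$ is uniformly integrable, and $\E Z_T=1$.
\end{proof}

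\end{document}
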